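# IRIS: Optimal Data-Free Uncertainty Estimation via Conserved Weight Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-hoc out-of-distribution (OOD) detector has to judge, from trained weights alone, how strongly the data constrained a prediction. TULiP models this uncertainty as the response of training to a hypothetical perturbation, and bounds that response. We show that for wide fully connected networks the response can be *estimated*, without the data or the initialization. The key is a combination of weight-perturbed predictions that is nearly conserved by training and yet correlated with the initial function. For standard smooth activations and $o$ outputs, the error is $O(o^{-1/2})$, uniformly in the sample size, the input dimension and the labels. The estimator is also consistent for ReLU. In the smooth case we prove that no function of the weights has a better rate. We also prove that the ensemble variance itself has no such estimator, however many outputs there are.

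## 1 Introduction

A deployed network should recognize inputs about which its training data say little. A common measure of this epistemic uncertainty is the disagreement within a deep ensemble [2],

$$\tfrac1o \operatorname{Tr}\operatorname{Var}_{\theta_0}\big[f(z;\theta_T)\big],\tag{1}$$

where $f$ has $o$ outputs and $\theta_T$ is trained from a random initialization $\theta_0$. A user who downloads one trained model cannot compute it.

Zhang, Wu, Wada and Kanamori [1] address this setting with TULiP. They replace Eq. 1 by the effect of a perturbation inserted during training, and bound that effect under linearized dynamics. Their score is a proxy for the bound, computed by perturbing the weights. It performs well, but it contains tuned constants and is not shown to converge to a measure of uncertainty. This leaves a basic question: **can epistemic uncertainty be estimated from the trained weights at all?**

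For a model that is linear in its parameters, it cannot. Train $W\phi(x)$ to convergence from a Gaussian $W_0$, on the labels of an independent Gaussian teacher $W^*$. The result is $W_0(I-P)+W^*P$, where $P$ projects onto the training features. This matrix is standard Gaussian whatever the inputs were.

A wide network trains like a linear model, but its weights hold more information. Consider one hidden layer of width $m$, with hidden bias $b^1$ and output layer $(W^2,b^2)$. Suppose the activation has mean slope $\bar\sigma\neq0$. To leading order, any gradient step that moves $b^2$ by $c$ moves $m^{-1/2}W^2b^1$ by $2\bar\sigma c$. Hence

$$2b^2-\bar\sigma^{-1}m^{-1/2}W^2b^1$$

is conserved, while its covariance with every initial prediction is the identity. Correlating it with the trained prediction shows how much of this part of the initialization has survived.

We develop this observation into **IRIS** (**I**nitialization **R**esponse from **I**nvariant **S**tatistics). There are three contributions.

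1. We estimate the response of training from forward passes with perturbed final weights (Theorem 1). The guarantee holds for the nonlinear network, at any depth and for any smooth convex loss. The required width does not depend on the sample size or the input dimension.
2. We construct the perturbations explicitly (Proposition 2). For a batch of test points with large effective rank, one output suffices.
3. For smooth activations, we determine the minimax error over all functions of the weights (Theorem 2). It has order $o^{-1/2}$ for the response and order $1$ for Eq. 1. The change of target made in [1] thus turns an unsolvable problem into a solvable one.

Sec. 2 reviews earlier work. Sec. 3 states the main bound, Sec. 4 gives the algorithm, and Sec. 5 treats optimality. Appendix A contains the proofs.

## 2 Related Works

**Uncertainty Quantification (UQ).** Neural tangent kernel (NTK) theory [3,4] gives Eq. 1 in closed form for the squared loss. He et al. [5] modify training so that an ensemble samples the NTK Gaussian process posterior. Zanger et al. [6] obtain both variances by averaging over the heads of an auxiliary network trained on the same inputs. We also average over outputs, but those of the given network, whose labels are unknown. Laplace and linearized sampling methods [7,8] are post-hoc but use the training set. Plenk et al. [9] compare Laplace and ensemble variances for classification. We know of no earlier consistent estimator of these posterior variances from the final weights alone.

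**Post-hoc OOD Detectors.** Scores based on softmax confidence [10], energy [11] or weight perturbation [1] need no training set, but do not come with such a guarantee. For the squared loss, our target is a kernel support score of the type studied by De Vito et al. [12].

**Information in Trained Weights.** Training data can be reconstructed from wide networks when the initialization is known [13], and from random feature models with more parameters than data coordinates [14]. Our datasets may be arbitrarily larger than the network.

Several tools are borrowed. Du et al. [15] derive conservation laws from homogeneity; ours are approximate and need no symmetry. Jacot et al. [16] show that a wide network and its parameter Laplacian form a Gaussian pair with kernel dynamics. Clerico et al. [17] follow the density of the weights through the continuity equation. Both ideas enter our lower bounds. Reading a derivative from a covariance is Stein's identity [18].

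## 3 Theoretical Framework

### 3.1 Preliminaries: Wide Networks and Their Linearization

Inputs lie on the unit sphere of $\mathbb R^d$. The network has $L\ge1$ hidden layers of width $m$:

$$u^1=W^1x+b^1,\qquad u^{l+1}=m^{-1/2}W^{l+1}\sigma(u^l)+b^{l+1},\qquad f(x;\theta)=u^{L+1}\in\mathbb R^o.$$

All parameters start from $\theta_0\sim\mathcal N(0,I)$ and follow, up to time $T$, the gradient flow of

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell_i(f(x_i;\theta))+\frac\lambda2\|\theta-\theta_0\|^2,\qquad\lambda\ge0.$$

Ordinary training is the case $\lambda=0$. We make two assumptions.

- **A1. (Activation)** $\sigma$ is Lipschitz and not affine. Either $\sigma'$ is Lipschitz, or $\sigma$ is piecewise linear with finitely many pieces.
- **A2. (Loss)** Each $\ell_i\ge0$ is $C^2$, with $0\preceq\ell_i''\preceq\beta I$ and $\ell_i(0)\le\beta o$.

A2 holds with $\beta=1$ for cross-entropy, and for the squared loss $\frac12\|f-y_i\|^2$ when $\|y_i\|^2\le o$.

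We call $\sigma$ *regular* if, in addition, all its derivatives of order at least one are bounded, and $\sigma'$ or $\sigma''$ is the Fourier transform of a finite positive measure. Examples are tanh, sigmoid, erf, sine, softplus, GELU and SiLU (Sec. A.5).

**Kernels.** Define

$$\Sigma^1(s,\tau)=\tau(1+s),\qquad \Sigma^{l+1}=\tau\,\phi_l(\Sigma^l),\qquad \phi_l(c)=1+\mathbb E[\sigma(u)\sigma(u')],$$

where $(u,u')$ is centered Gaussian with variances $q_l=\Sigma^l(1,1)$ and covariance $c$. By Hermite expansion, $\phi_l$ is a power series with nonnegative coefficients, and $\phi_l'(c)=\mathbb E[\sigma'(u)\sigma'(u')]$ [19]. Put

$$K(s,\tau)=\Sigma^{L+1}=\sum_{j,k}K_{jk}s^j\tau^k,\qquad \Theta=\tau\partial_\tau K,\qquad \Xi=\tau\partial_\tau\Theta.$$

Here $K_{jk}\ge0$, and only terms with $k\ge\max(1,j)$ occur. We omit $\tau$ when it equals $1$, and write $K_j,\Theta_j,\Xi_j$ for the resulting coefficients of $s^j$. Then $K(x\cdot x')$ is the limiting covariance at initialization, $\Theta(x\cdot x')$ is the NTK, and $\Theta(1)<\infty$.

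**Notations.** Let $\Theta_x$ be the function $x'\mapsto\Theta(x\cdot x')$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta I_o$, and let $\|g\|_X^2=\frac1n\sum_i\|g(x_i)\|^2$. Linearized training maps an initial function $g$ to $\mathcal A(g)=g+\Delta_T$, where

$$\partial_t\Delta_t=-\lambda\Delta_t-\frac1n\sum_i\Theta_{x_i}\,\ell_i'\big(g(x_i)+\Delta_t(x_i)\big),\qquad\Delta_0=0.\tag{2}$$

We write $f_0=f(\cdot\,;\theta_0)$ and $\bar f=\mathcal A(f_0)$, and let $\mathcal A'$ be the derivative of $\mathcal A$ at $f_0$.

### 3.2 Modeling Uncertainty

Moving the initial weights along the gradient of output $a$ at $z'$ changes the initial function in the direction $\Theta_{z'}e_a$. The *response* is the part of this change that remains at $z$ after training:

$$U(z,z')=\frac1o\sum_{a=1}^o\mathbb E\Big[\big(\mathcal A'(\Theta_{z'}e_a)\big)_a(z)\Big],\qquad U(z)=U(z,z).$$

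It includes three familiar measures of uncertainty.

**Proposition 1.** *(i) Take the squared loss and $\lambda=0$. Add a centered Gaussian process with kernel $\Theta I_o$ to the linearized network at time $T/2$, and let $\hat f$ be the resulting function at time $T$. Then $U$ is the perturb-then-train fluctuation of [1]:*

$$U(z)=\tfrac1o\,\mathbb E\|\hat f(z)-\bar f(z)\|^2.$$

*Eq. 1 has a limit $V(z)$ as $m\to\infty$, and $U(z)^2/\Xi(1)\le V(z)\le U(z)$. As $T\to\infty$, $U(z)$ decreases to the NTK posterior variance $\Theta(1)-\Theta_{zX}\Theta_{XX}^{+}\Theta_{Xz}$.*

*(ii) Take any loss satisfying A2 and $\lambda>0$. As $T\to\infty$, $U(z)$ tends to the linearized Laplace variance*

$$\tfrac1o\textstyle\sum_a\mathbb E\big\langle\Theta_ze_a,\,(I+\mathsf H_\infty/\lambda)^{-1}\Theta_ze_a\big\rangle_{\mathcal H},$$

*where $\mathsf H_\infty$ is the Gauss–Newton operator at the limit of Eq. 2.*

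*Proof.* Differentiate Eq. 2; see Sec. A.4. For $T=\infty$, the inequality $V\le U$ is due to [5]. ∎

We treat two kinds of test set $Z$ together.

- **One point** $z$. Put $\langle g,h\rangle_Z=g(z)\cdot h(z)$, $U_Z=U(z)$ and $r_Z=1$.
- **A batch** $z_1,\dots,z_N$. Let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$, and put
$$\langle g,h\rangle_Z=\frac1N\sum_{b,b'}\Pi_{bb'}\,g(z_b)\cdot h(z_{b'}),\qquad U_Z=\frac1N\sum_{b,b'}\Pi_{bb'}\,U(z_b,z_{b'}).$$
This is the average response after subtracting the batch mean. Let $r_Z=\|\frac1N\sum_bz_bz_b^\top\|^{-1}$ be the effective rank of the batch.

In both cases $\|g\|_Z^2=\langle g,g\rangle_Z$.

### 3.3 Estimating the Response

For $\rho,\tau\in[0,1]$, let $R_{\rho,\tau}$ multiply $W^1$ by $\rho\tau$ and every other parameter by $\tau$. A *scheme* is a finite list $(\alpha_p,\rho_p,\tau_p)_{p\le M}$ with real weights $\alpha_p$. With $R_p=R_{\rho_p,\tau_p}$ and independent $v_p\sim\mathcal N(0,I)$, set

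$$w(z;\theta)=\sum_{p=1}^M\alpha_p\,f\big(z;\,R_p\theta+(I-R_p^2)^{1/2}v_p\big),\qquad \hat U_Z=\frac1o\big\langle f(\cdot\,;\theta_T),\,w(\cdot\,;\theta_T)\big\rangle_Z.\tag{3}$$

A scheme acts through its multiplier $\omega_{jk}=\sum_p\alpha_p\rho_p^j\tau_p^k$. Define

$$A(s)=\sum_{j,k}\omega_{jk}K_{jk}s^j,\qquad \Gamma(s)=\sum_{j,k}k\,\omega_{jk}K_{jk}s^j,\qquad \Omega=\sum_{j,k}kK_{jk}\omega_{jk}^2+\Theta(1)\sum_p\alpha_p^2.\tag{4}$$

The kernel $A$ is the covariance of $w$ with $f_0$. The kernel $\Gamma$ governs the drift of $w$ during training, and $\Omega$ bounds its noise.

For a series $P(s)=\sum_jP_js^j$, let $\|P\|_*^2=\sum_jP_j^2/\Theta_j$. A scheme is *$\epsilon$-accurate* if

$$\|A-\Theta\|_*\le\epsilon\qquad\text{and}\qquad\|\Gamma\|_*\le\epsilon.$$

**Theorem 1.** *Assume A1 and A2. Let $B^2=\frac1o\mathbb E\|\bar f\|_Z^2$ and $D^2=\frac1o\mathbb E\|\bar f-f_0\|_{\mathcal H}^2$. Every $\epsilon$-accurate scheme satisfies*

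$$\mathbb E\big|\hat U_Z-U_Z\big|\le\sqrt{\frac{2\Omega\,(\Theta(1)+B^2)}{o\,r_Z}}+\epsilon\big(2\sqrt{\Theta(1)}+BD\big)+C'm^{-\kappa}.\tag{5}$$

*The constants $C',\kappa>0$ depend only on $\sigma,L,o,\beta,\lambda,T$ and the scheme. Moreover, $D^2\le C\beta T$ and $B\le C(1+D)$, with $C=C(\sigma,L)$.*

*Proof.* Since $\Gamma$ is small, $w(z;\theta_T)$ is close to $w(z;\theta_0)$. Since $A$ is close to $\Theta$, Stein's identity identifies the mean of the estimator with the response. Convexity makes training nonexpansive in $\mathcal H$, and the Poincaré inequality then bounds the variance. The details are in Sec. A.3. ∎

## 4 Implementation

Alg. 1 uses neither the data, the loss, nor the initialization.

> **Algorithm 1. IRIS at one test point**
>
> **Input:** test point $z$ and trained parameters $\theta_T$
> **Parameter:** a scheme $(\alpha_p,\rho_p,\tau_p)_{p\le M}$
> **Output:** uncertainty estimate $\hat U$
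>
> 1. For $p=1,\dots,M$, draw $v_p\sim\mathcal N(0,I)$ and set $\tilde f_p\gets f(z;R_p\theta_T+(I-R_p^2)^{1/2}v_p)$.
> 2. $w\gets\sum_p\alpha_p\tilde f_p$.
> 3. $\hat U\gets f(z;\theta_T)\cdot w/o$.

### 4.1 Construction of the Scheme (Lines 1–2)

**Proposition 2.** *Under A1, for each $\epsilon\in(0,1]$ there is an explicit $\epsilon$-accurate scheme that depends only on $\sigma,L,\epsilon$. If $\sigma$ is regular, then $\Omega\le C(\sigma,L)$ for all $\epsilon$. For GELU, erf and sine, also $M\le(2/\epsilon)^{C(\sigma,L)}$.*

*Proof.* Because of the biases, each power $s^j$ occurs in $K$ at several orders $k$. Training moves these components at different speeds. A difference of two components can therefore cancel the drift and keep the covariance. Polynomial interpolation realizes such differences as schemes. See Sec. A.5. ∎

### 4.2 Guarantee for the Score (Line 3)

**Corollary 1.** *Fix $\sigma,L,\beta,\lambda,T$. The following hold simultaneously for all $n$, all $d$ and all datasets satisfying A2.*

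*(i) Under A1, and in particular for ReLU, let $\delta>0$. There is a scheme with $\mathbb E|\hat U_Z-U_Z|\le\delta$ whenever $o\,r_Z\ge C_\delta$ and $m\ge m_0(\delta,o)$.*

*(ii) If $\sigma$ is regular, the scheme with $\epsilon=(o\,r_Z)^{-1/2}$ gives*

$$\mathbb E|\hat U_Z-U_Z|\le\frac{C(\sigma,L)\,(1+\beta T)}{\sqrt{o\,r_Z}}+C'm^{-\kappa}.$$

*Proof.* Insert Proposition 2 into Eq. 5. For (i), choose $\epsilon$ first, then $o\,r_Z$, then $m$. ∎

The first term of Eq. 5 depends on training only through the size $B$ of the outputs. For a fixed dataset, $B$ and $D$ stay bounded as $T\to\infty$ in both cases of Proposition 1. Taking $T$ and then $m$ large, IRIS therefore estimates the NTK posterior variance and the Laplace variance.

## 5 Optimality

We now allow every, possibly randomized, estimator based on $(\theta_T,z)$. Take the squared loss and $\lambda=0$. For a target $Q\in\{U,V\}$, let

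$$\mathfrak R_m(Q)=\inf_{\hat Q}\ \sup\ \mathbb E\big|\hat Q(\theta_T,z)-Q(z)\big|.$$

The supremum runs over all $d$, all test points $z$, and all finite datasets with $\|y_i\|^2\le o$.

**Theorem 2.** *Let $\sigma$ be regular and $0<T<\infty$. There are $c,C>0$, depending only on $\sigma,L,T$, such that for every $o\ge1$,*

$$\frac c{\sqrt o}\le\liminf_{m\to\infty}\mathfrak R_m(U)\le\limsup_{m\to\infty}\mathfrak R_m(U)\le\frac C{\sqrt o},\qquad\quad\liminf_{m\to\infty}\mathfrak R_m(V)\ge c.$$

*Proof.* The upper bound is Corollary 1. For the lower bounds, we compare laws of the whole weight vector through a Gaussian limit. For $U$, we move one training point by $o^{-1/2}$. For $V$, we hide two or three points in a random subspace and let random labels make up the difference in variance. See Sec. A.6. ∎

The bound for $V$ uses high dimension and labels of norm comparable to $\sqrt o$. When $\|y_i\|^2\ll o$, the mean prediction is small, and $\|f(z;\theta_T)\|^2/o$ estimates $V$ as in [6]. For arbitrary labels, Proposition 1 still turns an estimate of $U$ into upper and lower bounds on $V$.

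## 6 Conclusion

The hypothetical perturbation of [1] can be evaluated from the final weights of a wide network, and weight perturbation does so at the optimal rate for regular activations.

The analysis has limits. It covers fully connected networks with normalized inputs in the lazy regime, and the required width depends on the training time. For unregularized cross-entropy, $U$ is a linear response, and we do not identify it with a variance. Our scheme has large coefficients, and we have not tested it empirically. Cheaper schemes and feature learning are natural next steps.

## References

1. Zhang, Y., Wu, D., Wada, Y., Kanamori, T.: TULiP: Test-time uncertainty estimation via linearization and weight perturbation. arXiv:2505.16923 (2025)
2. Lakshminarayanan, B., Pritzel, A., Blundell, C.: Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS (2017)
3. Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS (2018)
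4. Lee, J., et al.: Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS (2019)
5. He, B., Lakshminarayanan, B., Teh, Y.W.: Bayesian deep ensembles via the neural tangent kernel. NeurIPS (2020)
6. Zanger, M.A., et al.: On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964 (2026)
7. Daxberger, E., et al.: Laplace redux: Effortless Bayesian deep learning. NeurIPS (2021)
8. Wilson, J., van der Heide, C., Hodgkinson, L., Roosta, F.: Uncertainty quantification with the empirical neural tangent kernel. NeurIPS (2025)
9. Plenk, J., et al.: The neural tangent kernel for classification. arXiv:2605.17606 (2026)
10. Hendrycks, D., Gimpel, K.: A baseline for detecting misclassified and out-of-distribution examples in neural networks. ICLR (2017)
11. Liu, W., Wang, X., Owens, J., Li, Y.: Energy-based out-of-distribution detection. NeurIPS (2020)
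12. De Vito, E., Rosasco, L., Toigo, A.: Learning sets with separating kernels. Appl. Comput. Harmon. Anal. 37 (2014)
13. Loo, N., et al.: Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR (2024)
14. Iurada, L., et al.: A law of data reconstruction for random features (and beyond). arXiv:2509.22214 (2025)
15. Du, S.S., Hu, W., Lee, J.D.: Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS (2018)
16. Jacot, A., Gabriel, F., Hongler, C.: The asymptotic spectrum of the Hessian of DNN throughout training. ICLR (2020)
17. Clerico, E., et al.: Generalisation under gradient descent via deterministic PAC-Bayes. ALT (2025)
18. Stein, C.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9 (1981)
19. Daniely, A., Frostig, R., Singer, Y.: Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS (2016)
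20. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20 (2020)
21. Allen-Zhu, Z., Li, Y., Song, Z.: A convergence theory for deep learning via over-parameterization. ICML (2019)

## A Proofs

### A.1 Basic Notations

In Secs. A.1–A.3, constants may depend on $\sigma,L,o,\beta,\lambda,T$ and the scheme. They never depend on $m,n,d$, the data or the test set. The norm of a matrix is its operator norm unless marked otherwise.

A random quantity $Y$ is *tame* if $\mathbb E\|Y\|^q\le C_q$ for every $q$. It is *negligible* if $\mathbb E\|Y\|^q\le C_qm^{-\kappa_q}$ for every $q$, with $\kappa_q>0$. We write $Y\simeq Y'$ if $Y-Y'$ is negligible.

Hölder's and Jensen's inequalities give the following rules. Averages, positive powers and tame multiples of negligible quantities are negligible. A tame $Y$ with $\mathbb E\|Y\|\le Cm^{-\kappa}$ is negligible. We also use the standard inequality

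$$\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}\qquad(P,Q\succeq0).\tag{6}$$

For piecewise linear $\sigma$, gradient flow means any absolutely continuous solution, measurable in $\theta_0$, in which the gradients of the outputs are Clarke subgradients. Along an absolutely continuous curve, a locally Lipschitz semialgebraic function obeys the chain rule at almost every time, with every Clarke subgradient [20, Theorem 5.8]. So in all cases $\partial_t\mathcal L=-\|\partial_t\theta\|^2$.

By A2, $\|\ell_i'\|^2\le2\beta\ell_i$ and $\ell_i(u)\le2\ell_i(0)+\beta\|u\|^2$. With $\mathcal L_0=\mathcal L(\theta_0)$, it follows that for $t\le T$,

$$\|\theta_t-\theta_0\|^2\le T\mathcal L_0,\qquad \frac1n\sum_i\|\ell_i'(f(x_i;\theta_t))\|^2\le2\beta\mathcal L_0,\qquad \mathcal L_0\le2\beta o+\beta\|f_0\|_X^2.\tag{7}$$

### A.2 Three Lemmas

The first two lemmas adapt standard NTK estimates [3,21].

**Lemma 1.** *Let $\theta,\theta'$ be jointly Gaussian, each $\mathcal N(0,I)$, with cross-covariance $R=R_{\rho,\tau}$. Let $u^l,u'^l$ be the preactivations at $(x,\theta)$ and $(x',\theta')$, and put $s=x\cdot x'$. Then $f(x;\theta)$ and $\nabla f(x;\theta)$ are tame, and*

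$$\tau\big(1+\tfrac1m\sigma(u^L)\cdot\sigma(u'^L)\big)\simeq K(\rho s,\tau),\qquad \nabla f(x;\theta)\,R\,\nabla f(x';\theta')^\top\simeq\Theta(\rho s,\tau)I_o.$$

*Proof.* Abbreviate $\Sigma^l=\Sigma^l(\rho s,\tau)$. Given the earlier layers, the pairs $(u^l_j,u'^l_j)$ are i.i.d. centered Gaussian with some covariance $\hat S^l$. This matrix is tame by induction. Let $S^l$ have diagonal entries $q_l$ and off-diagonal entries $\Sigma^l$, so that $\hat S^1=S^1$.

Suppose $\hat S^l\simeq S^l$, and let $\xi\sim\mathcal N(0,I_2)$ be independent of $\hat S^l$. By Eq. 6, $(\hat S^l)^{1/2}\xi\simeq(S^l)^{1/2}\xi$. Applying $\sigma$ or $\sigma'$ to the coordinates preserves this relation. For a step function $\sigma'$, this holds because each coordinate of $(S^l)^{1/2}\xi$ lies within $\eta$ of a breakpoint with probability $O(\eta)$.

Averages over neurons have conditional variance at most a tame multiple of $1/m$. Hence

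$$\hat S^{l+1}\simeq S^{l+1},\qquad \tfrac1m\textstyle\sum_j\sigma'(u^l_j)\sigma'(u'^l_j)\simeq\phi_l'(\Sigma^l).$$

This proves the first relation.

The norms $m^{-1/2}\|W^{l+1}\|$ are tame for $l\ge1$, so $\|\nabla u^l\|$ is tame by induction. Let $Q^l=\nabla u^l\,R\,(\nabla u'^l)^\top$. Then $Q^1=\Sigma^1I$ and

$$Q^{l+1}=\hat S^{l+1}_{12}I+\tfrac1mW^{l+1}P\,(W'^{l+1})^\top,\qquad P=\operatorname{diag}(\sigma'(u^l))\,Q^l\operatorname{diag}(\sigma'(u'^l)).$$

Given layers $1,\dots,l$, entry $(a,b)$ of the last term has mean $\delta_{ab}\tau\operatorname{Tr}P/m$. Its variance is at most $2\|P\|_F^2/m^2\le2\|P\|^2/m$.

Therefore $Q^l_{ab}\simeq\delta_{ab}\vartheta_l$, where $\vartheta_1=\Sigma^1$ and $\vartheta_{l+1}=\Sigma^{l+1}+\tau\phi_l'(\Sigma^l)\vartheta_l$. This is the recursion satisfied by $\tau\partial_\tau\Sigma^l$. ∎

**Lemma 2.** *Fix $x$ and let $\theta\sim\mathcal N(0,I)$. There is a negligible $Y$ such that, for all $r\ge0$, every (Clarke) Jacobian of $f(x;\cdot)$ at a point within distance $r$ of $\theta$ differs from $\nabla f(x;\theta)$ by at most $(1+r)^CY$.*

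*Proof.* Fix one output $f_a$. A Clarke subdifferential is the convex hull of limits of gradients taken along any set of full measure. So it suffices to consider a second point at which no preactivation is a breakpoint. Let $\mathrm d$ denote the difference between the two points.

Put $\delta^l=\partial f_a/\partial u^l$. Then $\delta^{L+1}=e_a$ and

$$\delta^l=\sigma'(u^l)\odot p^l,\qquad p^l=m^{-1/2}(W^{l+1})^\top\delta^{l+1}.$$

Write $\lesssim$ for inequality up to a tame factor times $(1+r)^C$. Forward induction gives $\|\mathrm du^l\|\lesssim1$.

Let $N_l$ count the coordinates of $u^l$ that lie within $m^{-1/3}$ of a breakpoint at $\theta$. The coordinates are conditionally independent Gaussians of variance at least $1$, so $m^{-2/3}N_l$ is tame. In both cases of A1,

$$\|\mathrm d\sigma'(u^l)\|^2\le C\big(N_l+m^{2/3}\|\mathrm du^l\|^2\big)\lesssim m^{2/3}.$$

At $\theta$, the vector $\sqrt m\,p^l$ is the image of row $a$ of $W^{L+1}$ under an independent matrix of tame norm. Hence $\|p^l\|_\infty\lesssim\sqrt{\log(2m)/m}$. Also,

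$$\|\mathrm d\delta^l\|\le C\|\mathrm dp^l\|+\|p^l\|_\infty\|\mathrm d\sigma'(u^l)\|,\qquad \|\mathrm dp^l\|\lesssim m^{-1/2}+\|\mathrm d\delta^{l+1}\|.$$

Backward induction gives $\|\mathrm d\delta^l\|\lesssim m^{-1/7}$. The blocks of $\nabla f_a$ are $\delta^l$, $\delta^1x^\top$ and $m^{-1/2}\delta^{l+1}\sigma(u^l)^\top$. Each therefore changes by $\lesssim m^{-1/7}$. ∎

**Lemma 3.** *Let $\Delta_t$ solve Eq. 2. Let $\hat\Delta_t$ solve it with $g$ replaced by $g+h+e_t$, where $h\in\mathcal H$ and $e_t$ is any function, continuous in $t$. Then*

$$\|h+\hat\Delta_T-\Delta_T\|_{\mathcal H}^2\le\|h\|_{\mathcal H}^2+\frac\beta2\int_0^T\|e_t\|_X^2\,dt.$$

*In particular,*

$$\|\mathcal A'(h+e)-e\|_{\mathcal H}\le\|h\|_{\mathcal H}+\sqrt{\beta T}\,\|e\|_X.\tag{8}$$

*Proof.* Put $\delta=h+\hat\Delta_t-\Delta_t$, and let $\eta_i$ be the difference of the two loss gradients at $x_i$. Convexity and smoothness give $(\delta+e_t)(x_i)\cdot\eta_i\ge\|\eta_i\|^2/\beta$. Hence $-\delta(x_i)\cdot\eta_i\le\beta\|e_t(x_i)\|^2/4$, and

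$$\partial_t\|\delta\|_{\mathcal H}^2=-2\lambda\langle\delta,\delta-h\rangle_{\mathcal H}-\frac2n\sum_i\delta(x_i)\cdot\eta_i\le-\lambda\big(\|\delta\|_{\mathcal H}^2-\|h\|_{\mathcal H}^2\big)+\frac\beta2\|e_t\|_X^2.$$

Integrating proves the first claim. Since $\ell_i\in C^2$, the map $\mathcal A$ is $C^1$ in the values of $g$. Scaling $h$ and $e$ to zero gives Eq. 8. ∎

### A.3 Proof of Theorem 1

We use two facts about kernels. First, the feature map $x\mapsto(\sqrt{\Theta_j}\,x^{\otimes j})_j$ shows that $x\mapsto P(z\cdot x)e_a$ has $\mathcal H$-norm at most $\|P\|_*$.

Second, let $P$ have nonnegative coefficients, and let $\|\cdot\|_P$ be the RKHS norm of the kernel $P(x\cdot x')I_o$. Then

$$\|h\|_Z^2\le P(1)\,\|h\|_P^2/r_Z.\tag{9}$$

For one point, this is the reproducing property. For a batch with Gram matrix $G$, the best constant is $\frac1N\|\sum_jP_j\,\Pi G^{\circ j}\Pi\|$, where $G^{\circ j}$ is the entrywise power. The term $j=0$ vanishes. For $j\ge1$, Schur's inequality gives $\|G^{\circ j}\|\le\|G\|=N/r_Z$. This proves Eq. 9.

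Write $w_0=w(\cdot\,;\theta_0)$ and $S=\langle\bar f,w_0\rangle_Z$.

**Step 1: conservation.** Define

$$c_i(t)=-\frac1n\int_0^te^{-\lambda(t-t')}\ell_i'(f(x_i;\theta_{t'}))\,dt'.$$

By Eq. 7, both $\sup_t\|\theta_t-\theta_0\|$ and $\sup_tn\sum_i\|c_i(t)\|^2$ are tame. Let $Y_i$ be the variable of Lemma 2 at $x_i$. Integrating the flow and applying Cauchy–Schwarz,

$$\sup_{t\le T}\Big\|\theta_t-\theta_0-\sum_i\nabla f(x_i;\theta_0)^\top c_i(t)\Big\|\le\big(1+\sqrt{T\mathcal L_0}\big)^C\,T\sqrt{2\beta\mathcal L_0}\,\Big(\frac1n\sum_iY_i^2\Big)^{1/2}\simeq0.$$

Each $\theta^{(p)}=R_p\theta_0+(I-R_p^2)^{1/2}v_p$ is standard Gaussian and has cross-covariance $R_p$ with $\theta_0$. Training displaces it by $R_p(\theta_t-\theta_0)$. Linearize at $\theta_0$ and at each $\theta^{(p)}$ using Lemma 2. Lemma 1 and Cauchy–Schwarz over $i$ then give

$$f(x;\theta_t)=f_0(x)+\sum_i\Theta(x\cdot x_i)c_i(t)+e_t(x),\qquad w(z;\theta_T)\simeq w_0(z)+\sum_i\Gamma(z\cdot x_i)c_i(T),$$

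where $\sup_t\|e_t(x)\|$ is negligible for each $x$.

The function $\hat\Delta_t=\sum_i\Theta_{x_i}c_i(t)$ solves Eq. 2 with $g=f_0+e_t$. By Lemma 3, $\|\hat\Delta_T-\Delta_T\|_{\mathcal H}\simeq0$, and so

$$f(z;\theta_T)\simeq\bar f(z).\tag{10}$$

The first kernel fact gives $\|\sum_i\Gamma(z\cdot x_i)c_i(T)\|\le\epsilon\|\hat\Delta_T\|_{\mathcal H}$. Consequently,

$$\mathbb E|\hat U_Z-S/o|\le\epsilon BD+Cm^{-\kappa}.\tag{11}$$

**Step 2: the mean.** Condition on the hidden-layer blocks of $\theta_0$ and of all $v_p$. Then $f_0$ and $w_0$ are jointly centered Gaussian. Their covariance is $\operatorname{Cov}(f_0(x),w_0(z'))=\hat A(x)I_o$, where by Lemma 1

$$\hat A(x)\simeq\sum_p\alpha_pK(\rho_p\,x\cdot z',\tau_p)=A(x\cdot z').$$

The value $\bar f(z)$ is a Lipschitz $C^1$ function of finitely many values of $f_0$. Gaussian integration by parts yields

$$\mathbb E[\bar f(z)\cdot w_0(z')]=\sum_a\mathbb E\big[\big(\mathcal A'(\hat Ae_a)\big)_a(z)\big].$$

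Write $\hat Ae_a=\Theta_{z'}e_a+h+e$, where $\|h\|_{\mathcal H}\le\epsilon$ and $e$ is negligible at each point. By Eq. 8,

$$\big|\tfrac1o\mathbb E[\bar f(z)\cdot w_0(z')]-U(z,z')\big|\le\epsilon\sqrt{\Theta(1)}+Cm^{-\kappa}.$$

Since $\frac1N\sum_{b,b'}|\Pi_{bb'}|\le2$, both kinds of test set satisfy

$$|\mathbb ES/o-U_Z|\le2\epsilon\sqrt{\Theta(1)}+Cm^{-\kappa}.\tag{12}$$

**Step 3: the variance.** Take gradients with respect to the standard Gaussian vector $\xi=(\theta_0,v_1,\dots,v_M)$. For $p\ne p'$, the vectors $\theta^{(p)}$ and $\theta^{(p')}$ have cross-covariance $R_pR_{p'}$. By Lemma 1, both $g=f_0$ and $g=w_0$ satisfy

$$\nabla g(x)\nabla g(x')^\top\simeq P(x\cdot x')I_o.$$

For $f_0$ the kernel is $P=\Theta$. For $w_0$ it is

$$P(s)=\sum_{j,k}kK_{jk}\Big[\omega_{jk}^2+\sum_p\alpha_p^2\big(1-\rho_p^{2j}\tau_p^{2k}\big)\Big]s^j,$$

which has nonnegative coefficients and $P(1)\le\Omega$.

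Let $\mu$ be the sum of the uniform probability measures on the training inputs and on $Z$. Let $\hat{\mathsf P}$ and $\mathsf P$ be the integral operators on $L^2(\mu;\mathbb R^o)$ with kernels $\nabla g(x)\nabla g(x')^\top$ and $P(x\cdot x')I_o$. Their Hilbert–Schmidt distance is negligible.

The derivative $\nabla g$ maps the Euclidean unit ball onto the image of the unit ball of $L^2(\mu)$ under $\hat{\mathsf P}^{1/2}$. Likewise, restriction maps the RKHS unit ball onto the image under $\mathsf P^{1/2}$. By Eq. 6, for every unit vector $\eta$ we can write

$$\nabla g\,\eta=h+e,\qquad\|h\|_P\le1,\qquad\|e\|_{L^2(\mu)}\le\|\hat{\mathsf P}-\mathsf P\|^{1/2}\simeq0.$$

Now apply Eqs. 8 and 9. As maps into $\|\cdot\|_Z$, the derivatives of $\bar f$ and $w_0$ have norms at most $\sqrt{\Theta(1)/r_Z}$ and $\sqrt{\Omega/r_Z}$ respectively, up to negligible terms.

The Gaussian Poincaré inequality states that $\operatorname{Var}\psi(\xi)\le\mathbb E\|\nabla\psi\|^2$. Each coordinate of $w_0(z)$ is centered, so $\mathbb E\|w_0\|_Z^2\le o\Omega+Cm^{-\kappa}$. Applying the same inequality to $S$,

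$$\operatorname{Var}S\le\frac2{r_Z}\Big(\Theta(1)\,\mathbb E\|w_0\|_Z^2+\Omega\,\mathbb E\|\bar f\|_Z^2\Big)+Cm^{-\kappa}\le\frac{2o\,\Omega(\Theta(1)+B^2)}{r_Z}+Cm^{-\kappa}.$$

Together with Eqs. 11 and 12, this proves Eq. 5.

Finally, Eq. 2 is a gradient flow in $\mathcal H$, so $\|\Delta_T\|_{\mathcal H}^2\le T\mathcal L_0$. Also $\mathbb E\|f_0(x)\|^2\le C(\sigma,L)\,o$. The bounds on $D$ and $B$ follow from Eqs. 7 and 9. ∎

### A.4 Proof of Proposition 1

The Gauss–Newton operator is

$$\mathsf H_th=\frac1n\sum_i\Theta_{x_i}\,\ell_i''\big((f_0+\Delta_t)(x_i)\big)\,h(x_i).$$

It is positive semidefinite on $\mathcal H$ and has finite rank. Differentiating Eq. 2 shows that $\mathcal A'$ acts on $\mathcal H$ as $\mathsf J_T$, where

$$\partial_t\mathsf J_t=\lambda I-(\lambda I+\mathsf H_t)\mathsf J_t,\qquad\mathsf J_0=I.$$

**(i)** The outputs decouple, so consider one of them. The operator $\mathsf H$ is constant, and $U(z)=\langle\Theta_z,e^{-T\mathsf H}\Theta_z\rangle$. As $T\to\infty$, this decreases to the squared distance from $\Theta_z$ to the span of the $\Theta_{x_i}$, which is the posterior variance.

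Write $e^{-t\mathsf H}\Theta_z=\sum_x\mu_t(x)\Theta_x$, where the sum runs over $z$ and the training inputs. Adding a function $g$ at time $T-t$ changes the final prediction at $z$ by $\sum_x\mu_t(x)g(x)$. This is clear for $g\in\mathcal H$. It extends to all $g$, because $\mathcal H$ contains the polynomials (all $\Theta_j>0$, by Sec. A.5) and so interpolates any finite set of values.

For the stated Gaussian perturbation, the mean square change is therefore $\|e^{-T\mathsf H/2}\Theta_z\|^2=U(z)$.

Let $a_j=\|\sum_x\mu_T(x)x^{\otimes j}\|$. Eq. 10 and Lemma 1 give $V(z)=\sum_jK_ja_j^2$. Since $K_j\le\Theta_j$,

$$V(z)\le\|e^{-T\mathsf H}\Theta_z\|^2\le U(z).$$

Since $\Theta_j^2\le K_j\Xi_j$,

$$U(z)=\sum_x\mu_T(x)\Theta(x\cdot z)\le\sum_j\Theta_ja_j\le\sqrt{\Xi(1)V(z)}.$$

**(ii)** Strong convexity makes $\Delta_t$ converge, so $\mathsf H_t\to\mathsf H_\infty$. Put $\mathsf J_\infty=(I+\mathsf H_\infty/\lambda)^{-1}$. The difference $\mathsf J_t-\mathsf J_\infty$ solves a linear equation with contraction rate at least $\lambda$ and forcing $(\mathsf H_\infty-\mathsf H_t)\mathsf J_\infty\to0$. Hence it tends to zero. Eq. 8 gives $\|\mathsf J_t\|\le1$, so the expectations converge too. ∎

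### A.5 Proof of Proposition 2

Constants in this section depend only on $\sigma$ and $L$.

**Coefficients of $K$.** Write $\phi_l(c)=\sum_r\phi_{l,r}c^r$. By A1, $\sigma$ is not a polynomial, so infinitely many $\phi_{l,r}$ are positive. Also $\phi_{l,0}\ge1$, so every $\Sigma^l$ dominates the monomial $\tau$ coefficientwise. Thus $(\Sigma^l)^{r+i}$ dominates $\tau^i(\Sigma^l)^r$.

The series $\Sigma^2$ contains every power of $s$. By this domination, so does each later $\Sigma^l$. Hence $K_j>0$ for all $j$.

Let $a_{jkr}$ be the coefficient of $s^j\tau^{k-1}$ in $(\Sigma^L)^r$. It vanishes for $r\ge k$. Then

$$K_{jk}=\sum_r\phi_{L,r}\,a_{jkr},\qquad K_{j,k+i}\ge\sum_r\phi_{L,r+i}\,a_{jkr}.\tag{13}$$

So whenever $K_{jk}>0$, we can choose $k'=k'(j,k)>k$ with $K_{jk'}>0$.

**An exactly conserved multiplier.** For an array $\omega$, put $\|\omega\|^2=\sum kK_{jk}\omega_{jk}^2$. The kernels $A$ and $\Gamma$ of Eq. 4 are linear in $\omega$. Cauchy–Schwarz in $k$ gives

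$$\|A\|_*\le\|\omega\|,\qquad\|\Gamma\|_*\le\|\omega\|.\tag{14}$$

Choose $k_0$ with $\sum_j\sum_{k>k_0}kK_{jk}\le\epsilon^2/4$. Start from $\omega^*=0$. For each $(j,k)$ with $k\le k_0$ and $K_{jk}>0$,

$$\text{add }\ \frac{kk'}{k'-k}\ \text{ to }\omega^*_{jk},\qquad\text{and add }\ -\frac{k^2}{k'-k}\,\frac{K_{jk}}{K_{jk'}}\ \text{ to }\omega^*_{jk'}.$$

This pair contributes $kK_{jk}s^j$ to $A$ and nothing to $\Gamma$. Therefore $\omega^*$ has $\Gamma=0$ and $\|A-\Theta\|_*\le\epsilon/2$.

**Realization as a scheme.** Take the nodes $s_i=i/(22J)$ for $0\le i\le J$. Let $\beta_{ki}$ be the coefficient of $s^k$ in the Lagrange polynomial $\prod_{i'\ne i}(22Js-i')/(i-i')$. Then

$$\sum_i|\beta_{ki}|\le22^k\sum_i\frac{(2J)^J}{i!\,(J-i)!}\le22^k(4e)^J.$$

The sum $\sum_i\beta_{ki}s_i^r$ equals $\mathbf 1\{r=k\}$ for $r\le J$. For $r>J$, its absolute value is at most $22^k2^{-J}$, because $4e<11$.

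Give the node $(\rho,\tau)=(s_i,s_{i'})$ the weight $\alpha_{ii'}=\sum_{j,k}\omega^*_{jk}\beta_{ji}\beta_{ki'}$. Let $k_1$ be the largest index in the support of $\omega^*$. Once $22^{k_1}2^{-J}\le1$, the resulting multiplier $\omega$ satisfies

$$\|\omega-\omega^*\|\le\sqrt{\Theta(1)}\;22^{k_1}2^{-J}\sum_{j,k}|\omega^*_{jk}|.$$

Choose $J$ to make the right side at most $\epsilon/2$. By Eq. 14, the scheme is $\epsilon$-accurate.

Finally, repeat each node $n_0=1+\lceil\sum\alpha_{ii'}^2\rceil$ times, with weight $\alpha_{ii'}/n_0$. This preserves $\omega$ and makes $\sum_p\alpha_p^2\le1$. Hence

$$\Omega\le(\|\omega^*\|+1)^2+\Theta(1),\qquad M=(J+1)^2n_0.$$

**Regular activations.** Let $\sigma^{(r_0)}(u)=\int e^{\mathrm i\xi u}\nu(d\xi)$ with $r_0\in\{1,2\}$. The measure $\nu$ is symmetric, and by A1 it is not concentrated at $0$. Put $m_i=\int\xi^ie^{-q_l\xi^2/2}\nu(d\xi)$. The Hermite coefficients are

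$$\phi_{l,r_0+i}=\frac{\big(\mathbb E\,\sigma^{(r_0+i)}(u)\big)^2}{(r_0+i)!}=\frac{m_i^2}{(r_0+i)!},\qquad u\sim\mathcal N(0,q_l).$$

Odd moments vanish. Even moments are log-convex, so $m_{i+2}/m_i\ge m_2/m_0>0$ for even $i$. Since also $\phi_{l,r_0}>0$, every $r\ge0$ satisfies

$$\phi_{l,r+1}+\phi_{l,r+2}\ge c\,\phi_{l,r}/(r+1)^2.$$

By Eq. 13, we may take $k'\le k+2$ with $K_{jk'}\ge cK_{jk}/k^2$. Each entry of $\omega^*$ then receives at most three contributions, and

$$\|\omega^*\|^2\le C\sum_{j,k}k^7K_{jk},\qquad|\omega^*_{jk}|\le Ck^4.$$

For $r\ge1$ we have $\phi_l^{(r)}(q_l)=\mathbb E\,\sigma^{(r)}(u)^2<\infty$. By the chain rule, all derivatives of $K(1,\tau)$ are finite at $\tau=1$. The sum above is thus finite, and $\Omega$ is bounded uniformly in $\epsilon$.

**Examples.** Up to positive factors, $\nu$ is as follows. Here $h(\xi)=\pi\xi/\sinh(\pi\xi)$.

| Activation | $r_0$ | $\nu$ |
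|---|---|---|
| sigmoid, tanh | 1 | $h(\xi)\,d\xi$ and $h(\xi/2)\,d\xi$ |
| erf | 1 | $e^{-\xi^2/4}\,d\xi$ |
| sine | 1 | atoms at $\pm1$ |
| softplus | 2 | $h(\xi)\,d\xi$ |
| SiLU | 2 | $(h(\xi)-\xi h'(\xi))\,d\xi$ |
| GELU | 2 | $(1+\xi^2)e^{-\xi^2/2}\,d\xi$ |

For GELU, erf and sine, $\int e^{a\xi^2}d\nu<\infty$ for some $a>0$. Then $m_i^2\le C\,i!/(q_l+2a)^i$, so $\phi_l$ converges beyond $q_l$. It follows that $K(1,\tau)<\infty$ for some $\tau>1$. We may therefore take $k_0$, $k_1$ and $J$ to be $O(\log(2/\epsilon))$, which gives $M\le e^{O(J)}\le(2/\epsilon)^C$. ∎

### A.6 Proof of Theorem 2

Let $(F,G)$ be a centered Gaussian field on the sphere with $o$ independent coordinate pairs. Each pair has covariance

$$S(x\cdot x'),\qquad S(s)=\sum_{j,k}K_{jk}s^j\begin{pmatrix}1&k\\k&k^2\end{pmatrix}=\begin{pmatrix}K(s)&\Theta(s)\\\Theta(s)&\Xi(s)\end{pmatrix}.$$

For a dataset $\mathcal D$, let $Y=(F(x_i),G(x_i))_{i\le n}$. Write $\mathcal A(F)=F+\sum_i\Theta_{x_i}c_i$, where $c_i$ is the integrated residual at $x_i$ divided by $n$.

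**Lemma 4.** *For each $\mathcal D$ there is a function $\Lambda_{\mathcal D}(Y)\ge0$ of mean one with the following properties.*

*(a) Let $\zeta$ be centered and jointly Gaussian with $Y$. Its law under $\Lambda_{\mathcal D}\,d\mathbb P$ is the law of $\zeta+\sum_i\operatorname{Cov}(\zeta,G(x_i))c_i$ under $\mathbb P$.*

*(b) Let $\pi,\pi'$ be priors on datasets in a fixed dimension, with finitely many input configurations and bounded labels. The corresponding laws $P_\pi,P_{\pi'}$ of $\theta_T$ satisfy*

$$\limsup_{m\to\infty}\operatorname{TV}(P_\pi,P_{\pi'})\le\tfrac12\,\mathbb E\Big|\int\Lambda_{\mathcal D}\,d\pi-\int\Lambda_{\mathcal D}\,d\pi'\Big|.$$

*Proof.* **Step 1: convergence at initialization.** Let $\gamma$ be the standard Gaussian density, and let $\theta\sim\gamma$. For each output, put $g=\theta\cdot\nabla f-\operatorname{Tr}\nabla^2f$. Let $Y_m=(f(x_i),g(x_i))_{i\le n}$. Let $b$ run over pairs of a training point and an output, and put $\mathbf k_b=\operatorname{Cov}(Y,G_b)$. We claim that

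$$Y_m\Rightarrow Y,\qquad\mathbb E\|\nabla Y_m\nabla f_b^\top-\mathbf k_b\|\to0.\tag{15}$$

First, $\|\nabla^ru^l_j\|_F$ is tame for every $r$. This is clear for $l=1$. If it holds in layer $l$, Faà di Bruno's formula gives it for $\sigma(u^l_j)$. The tensor $\nabla^ru_a^{l+1}$ then has three parts:

- The derivatives in earlier layers form a conditionally Gaussian tensor with mean squared norm $\frac1m\sum_j\|\nabla^r\sigma(u_j^l)\|_F^2$.
- Those with one derivative in $W^{l+1}$ have squared norm $\frac rm\sum_j\|\nabla^{r-1}\sigma(u^l_j)\|_F^2$.
- The bias contributes at most $1$.

This completes the induction.

Expand $f=\sum_kf^{(k)}$ into Hermite components of degree $k$ in $\theta$. The bounds just proved give $\sum_kk^5\,\mathbb E\|f^{(k)}\|^2\le C$, and we have $g=\sum_kkf^{(k)}$. Put

$$f^\tau=\mathbb E_vf\big(\cdot\,;\tau\theta+\sqrt{1-\tau^2}\,v\big)=\sum_k\tau^kf^{(k)},\qquad g^\tau=\frac{f-f^\tau}{1-\tau}.$$

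Since $|k-(1-\tau^k)/(1-\tau)|\le(1-\tau)k^2$, both $g-g^\tau$ and its gradient have $L^2$ norm at most $C(1-\tau)$, uniformly in $m$.

Given the hidden layers, $(f,f^\tau)$ is Gaussian. By Lemma 1, its three covariance kernels converge to $K(s,1)$, $K(s,\tau)$ and $K(s,\tau^2)$. The same lemma gives $\nabla f^\tau(x)\nabla f(x')^\top\to\Theta(x\cdot x',\tau)I_o$ in $L^1$. Letting $m\to\infty$ and then $\tau\uparrow1$ proves Eq. 15.

**Step 2: transport of the density.** Put $r_b(Y)=(y_b-F_b)/n$. Take a smooth compactly supported function $\chi$ of $Y$ with $0\le\chi\le1$, and solve

$$\partial_tq+\sum_b\big[\mathbf k_b\cdot\nabla(r_bq)-G_b\,r_b\,q\big]=0,\qquad q_0=\chi.$$

The characteristics follow an affine vector field. So on $[0,T]$ the solution is smooth, nonnegative and compactly supported. It is continuous in the labels and increasing in $\chi$.

The training flow $\Phi_t$ has vector field $\mathbf v=\sum_br_b(Y_m)\nabla f_b$. Since $\operatorname{div}(\gamma\nabla f_b)=-g_b\gamma$, the function $p_t=q_t(Y_m)\gamma$ satisfies

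$$\partial_tp_t+\operatorname{div}(p_t\mathbf v)=\mathcal E_t,\qquad\mathcal E_t=\gamma\sum_b\nabla(r_bq_t)(Y_m)\cdot\big(\nabla Y_m\nabla f_b^\top-\mathbf k_b\big).$$

By Eq. 15, $\sup_t\|\mathcal E_t\|_{L^1}\to0$. Liouville's formula gives

$$\partial_t\big[p_t(\Phi_t)\det\nabla\Phi_t\big]=\mathcal E_t(\Phi_t)\det\nabla\Phi_t.$$

Each $\Phi_t$ is injective. Integrating in $t$ and $\theta$ shows that, on the range of $\Phi_T$, the function $p_T$ is within $\int_0^T\|\mathcal E_t\|_{L^1}dt$ of the pushforward of $p_0$ in $L^1$.

**Step 3: the limit.** Represent $(Y,\zeta)$ as a linear function of a standard Gaussian vector $\xi$. Repeat Step 2 for the affine vector field $\sum_br_b(Y)\nabla_\xi G_b$. The error term is now zero, and the flow is a bijection. So it carries $\chi(Y)\,d\mathbb P$ exactly to $q_T(Y)\,d\mathbb P$.

Along this flow, the values $F(x_i)$ follow Eq. 2, and $\zeta$ moves as stated in (a). Let $\chi\uparrow1$, and define $\Lambda_{\mathcal D}$ as the increasing limit of $q_T$. This proves (a).

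In particular $\mathbb Eq_T(Y)=\mathbb E\chi(Y)$. By Eq. 15, the masses of $p_T$ and $p_0$ have the same limit. So the mass of $p_T$ outside the range of $\Phi_T$ tends to zero. With $\eta=1-\mathbb E\chi(Y)$, we obtain

$$\limsup_m\|P_{\mathcal D}-q_T(Y_m)\gamma\|_{L^1}\le\eta,\qquad\mathbb E|\Lambda_{\mathcal D}-q_T(Y)|=\eta.$$

Average over the priors. The averaged $q_T$ are bounded continuous functions of the fields at finitely many inputs. Apply Eq. 15 on the union of these inputs, and then let $\eta\to0$. This proves (b). ∎

We now use Le Cam's bound. If the target equals $Q$ under $\pi$ and $Q'$ under $\pi'$, every estimator has worst-case error at least

$$\tfrac12|Q-Q'|\big(1-\operatorname{TV}(P_\pi,P_{\pi'})\big).$$

From here on, constants depend only on $\sigma,L,T$.

**Lower bound for $U$.** Take $d=2$ and one training point $x$ with label $0$. With $a=(1-e^{-T\Theta(1)})/\Theta(1)$,

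$$U(z)=\Theta(1)-a\,\Theta(z\cdot x)^2.$$

Under Lemma 4(a), each coordinate pair of $(F,G)(x)$ is transformed by the invertible linear map

$$(F,G)\mapsto\big(e^{-T\Theta(1)}F,\ G-a\,\Xi(1)F\big).$$

The matrix $S(1)$ is nonsingular, because more than one order $k$ occurs. Thus $\Lambda$ is a product of $o$ factors $\psi^2$, each the same ratio of two nondegenerate Gaussian densities on $\mathbb R^2$. Moreover,

$$\mathbb E\|\nabla\psi\|^2=\tfrac14\mathbb E\big[\psi^2\|\nabla\log\psi^2\|^2\big]<\infty.$$

Take a second point $x'$ with $s=x\cdot x'\ge0$. Let $Y^1,Y'^1$ be the first coordinate pairs at $x$ and $x'$. We have $0\preceq S(s)\preceq S(1)$ and $\|S(1)-S(s)\|\le C(1-s)$. After one linear change of coordinates, both pairs are standard Gaussian. Their cross-covariance is then diagonal, with entries in $[0,1]$ that are at least $1-C(1-s)$. Hermite expansion gives

$$\mathbb E\big(\psi(Y^1)-\psi(Y'^1)\big)^2\le C(1-s)\,\mathbb E\|\nabla\psi\|^2.$$

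The Hellinger bound for product measures yields $(\frac12\mathbb E|\Lambda_x-\Lambda_{x'}|)^2\le Co(1-s)$.

Place $x$ and $x'$ at angles $\pi/4$ and $\pi/4+c_0/\sqrt o$ from $z$. For small $c_0$, Lemma 4(b) bounds the limiting total variation by $\frac12$. Since $\Theta$ and $\Theta'$ are positive on $(0,1)$, the two values of $U(z)$ differ by at least $c/\sqrt o$. Le Cam's bound gives the claim.

**Lower bound for $V$.** For $n\in\{2,3\}$, take $n$ unit vectors orthogonal to $z$, with pairwise inner products $s_n\in(0,1)$ and a common label $y$. For $P\in\{K,\Theta\}$, put

$$\bar P_n=P(1)-(1-1/n)\big(P(1)-P(s_n)\big).$$

Let $\bar F$ be the average of $F$ over the training points. Averaging Eq. 2 over these points gives

$$\sum_ic_i=a_n(y-\bar F),\qquad a_n=\frac{1-e^{-T\bar\Theta_n}}{\bar\Theta_n}.$$

Since $\mathcal A(F)(z)=F(z)+\Theta(0)\sum_ic_i$, the ensemble variance at $z$ is

$$V_n=K(1)-2a_n\Theta(0)K(0)+a_n^2\Theta(0)^2\bar K_n.$$

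Given $s_2$, choose $s_3\in(s_2,1)$ with $\Theta(1)-\Theta(s_3)=\frac34(\Theta(1)-\Theta(s_2))$. Then $\bar\Theta_2=\bar\Theta_3$, so $a_2=a_3=:a$.

We claim that $\bar K_2\ne\bar K_3$ for some $s_2$ arbitrarily close to $1$. Otherwise the ratio $(K(1)-K(s))/(\Theta(1)-\Theta(s))$ would be invariant under $s_2\mapsto s_3$ near $1$. The iterates of this map tend to $1$, so the ratio would be the constant $K'(1)/\Theta'(1)$ on an interval. Then $\Theta_j/K_j$ would be constant for $j\ge1$, contradicting $\Theta_j\ge jK_j>0$.

We may thus fix $s_2$ so that $v=|\bar K_2-\bar K_3|$ lies in $(0,\frac14]$. Then

$$|V_2-V_3|=a^2\Theta(0)^2v>0,$$

and this gap does not depend on $o$.

Give the configuration with the smaller $\bar K_n$ a random label $y\sim\mathcal N(0,vI_o)$. Give the other the label $0$. In dimension $d=3J+1$, place the configuration in one of $J$ mutually orthogonal three-dimensional subspaces of $z^\perp$, chosen uniformly. This defines two priors.

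Decompose $(F,G)=\zeta+(F^\circ,G^\circ)$. Here $\zeta=(\zeta_F,\zeta_G)$ is constant on the sphere with covariance $S(0)$, and the independent remainder has kernel $S-S(0)$. The remainders in orthogonal subspaces are independent.

Given $\zeta$, the $J$ label-averaged densities $\Lambda$ are therefore i.i.d. and integrable. As $J\to\infty$, their mean converges in $L^1$ to $\mathbb E[\Lambda\mid\zeta]$. By Lemma 4(a), this limit is the density, relative to the law of $\zeta$, of

$$\zeta+\big(\Theta(0),\Xi(0)\big)\,a\,\big(y-\bar F^\circ-\zeta_F\big).$$

Under both priors, $y-\bar F^\circ$ is independent of $\zeta$ and is centered Gaussian with covariance $(\max(\bar K_2,\bar K_3)-K(0))I_o$. The two limits thus coincide. For large $J$, half the $L^1$ distance between the two averaged densities is at most $\frac14$.

Finally, condition the random label on $\|y\|^2\le o$. By Markov's inequality this event has probability at least $\frac34$, so conditioning adds at most $\frac14$ to that distance. Lemma 4(b) and Le Cam's bound now give

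$$\liminf_{m\to\infty}\mathfrak R_m(V)\ge\tfrac14a^2\Theta(0)^2v.\qquad∎$$
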